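# Correlated Bandits with Pseudo-Lower Bounds: Which Arms Must Be Explored?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the correlated bandit model of Gupta, Chaudhari, Joshi and Yağan, the player knows *pseudo-rewards*: upper bounds on the conditional mean of one arm given the reward of another. We ask what matching lower bounds would add. Suppose that rewards take $m$ values, and that the bounds are tight on the arcs of a directed graph on the $K$ arms and absent elsewhere. For every graph, we determine which sets of arms are enough to explore. With upper bounds alone and $m\ge3$, they are the dominating sets. With both bounds, they are the sets whose *core* is dominating, where the core is defined by a count of the kind used in rigidity theory. Our algorithm attains this for almost every reward distribution and tolerates a small gap between the two bounds. Matching lower bounds hold on an open set of distributions. The gain can be as large as possible. For five-star ratings with each arm paired with three others, upper bounds alone can force logarithmic exploration of $K/4-1$ arms, while both bounds give zero regret. A complete table reveals the best arm for almost every distribution if and only if $3K>2m$.

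## 1 Introduction

### 1.1 Background and Motivation

**Correlated bandits.** Gupta et al. [1] describe the dependence between arms by known functions $s_{\ell,k}$ satisfying
$$\mathbb E[R_\ell\mid R_k=r]\le s_{\ell,k}(r).$$
Samples from the optimal arm $k^*$ then give optimistic estimates of the other means. Their C-UCB algorithm pulls an arm $O(1)$ times when this estimate shows it to be sub-optimal. Each remaining sub-optimal arm, called *competitive*, contributes $O(\log T)$ to their regret bound. They use pseudo-rewards in place of the joint distribution because the latter would give away the best arm.

**Pseudo-lower bounds.** A survey that bounds a conditional mean from above usually bounds it from below as well. A remark in Section 3.2 of [1] considers such *pseudo-lower bounds*. It concludes that they leave the competitive arms and the guarantees of the algorithm unchanged. We ask the corresponding question about the problem itself.

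*Can pseudo-lower bounds reduce the number of arms that must be explored, and can they give away the best arm?*

Both can happen, and we characterize when.

### 1.2 An Illustrative Example

Take two ads with click rewards. The distribution in Table 1(a) of [1] has
$$\mathbb E[R_2\mid R_1]=\tfrac12-\tfrac16R_1,\qquad \mathbb E[R_1\mid R_2]=\tfrac23-\tfrac16R_2 .$$
Read as upper bounds, these formulas also allow independent clicks at rates $0.1$ and $0.3$, so that ad 2 is best. Read as equalities, they force the means to be $0.6$ and $0.4$, and no experiment is needed.

For binary rewards this is expected, since a conditional mean is then a whole conditional distribution. Consider instead four ads rated from one to five stars, with all pairs surveyed. The joint distribution has 624 free parameters, and the table has only 60 entries. The regret, however, depends only on the four marginals, which have 16 parameters. An exact table gives 12 linear equations on them,
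$$\mathbb E[s_{\ell,k}(R_k)]=\mathbb E[R_\ell]. \tag{1}$$
Computing $\mathbb E[R_kR_\ell]$ in two ways gives 6 more,
$$\mathbb E[R_k\,s_{\ell,k}(R_k)]=\mathbb E[R_\ell\,s_{k,\ell}(R_\ell)]. \tag{2}$$
We show that these 18 equations almost always determine the marginals. With three ads there are 9 equations for 12 parameters, and almost always no mean is determined.

### 1.3 Main Contributions and Organization

**i) A rule for what a table reveals.** For every pattern of known pairs and every set of sampled arms, Theorem 1 identifies the means that are generically determined. The rule is combinatorial.

**ii) An algorithm.** Section 2 gives the model and Section 3 the SWEEP algorithm. It pulls arms outside a prescribed set only $O(1)$ times (Theorem 2). Its regret stays polylogarithmic when the distribution is not generic or the bounds are loose.

**iii) Matching lower bounds.** Theorem 3 shows that the conditions on the prescribed set are necessary, with and without pseudo-lower bounds.

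**iv) Sharp thresholds.** Section 4.4 shows that, when each arm is paired with $d$ others, zero regret is generically attainable exactly when $3d\ge2(m-1)$. With at most four reward values, any connected set of pairs gives bounded regret. For a latent source with $\nu$ user types and enough arms, a complete table generically reveals all means exactly when $2\nu>m$.

## 2 Problem Formulation

### 2.1 Correlated Bandits with Two-Sided Bounds

The arms are $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. Rewards lie in a known set $\mathcal R\subset[0,1]$ of size $m\ge2$. A *population* is a distribution $P$ on $\mathcal R^K$, with marginals $p_k$ and means $\mu_k$. Each round, a reward vector is drawn independently from $P$, and the player sees the coordinate that it pulls. With $n_k(T)$ the number of pulls of arm $k$, the expected regret is
$$\sum_k\Delta_k\,\mathbb E[n_k(T)],\qquad \Delta_k=\max_j\mu_j-\mu_k .$$

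A *pattern* is a directed graph $G$ on $\mathcal K$ without loops. It is *symmetric* if the reverse of every arc is an arc, as happens when users are surveyed on pairs of arms.

**Definition 1 (Table).** A table gives, for each arc $k\to\ell$, functions $w_{\ell,k}$ and $s_{\ell,k}$ on $\mathcal R$. A population $Q$ is *consistent* with the table if
$$w_{\ell,k}(r)\le\mathbb E_Q[R_\ell\mid R_k=r]\le s_{\ell,k}(r)$$
for every arc and every $r$ with $Q(R_k=r)>0$. The consistent populations form a polytope $\mathcal P$.

The player knows only that $P\in\mathcal P$. For a population $P$ of full support we compare two kinds of table.

- The *one-sided table* has $s_{\ell,k}(r)=\mathbb E_P[R_\ell\mid R_k=r]$ and $w_{\ell,k}=0$. This is the model of [1], with tight pseudo-rewards on $G$ and the other entries padded by the maximum reward.
- A *table of width $\omega$* is consistent with $P$ and has $s_{\ell,k}-w_{\ell,k}\le\omega$ on all arcs. The table of width $0$ is called *exact*.

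An algorithm is *uniformly good* if its regret is $o(T^a)$ for every $a>0$ and every population in $\mathcal P$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on everything except $T$.

### 2.2 Special Case: A Latent Random Source

Following [1, 2], the dependence may come from a hidden user type $X$. We consider $\nu\ge2$ types, with rewards independent given $X$. The parameters are the law of $X$ and the laws of each $R_k$ given $X$. For large $K$ these populations form a null set, so they need their own theorem. The player is not told that the population has this form.

### 2.3 Comparison with Earlier Work

1. **Correlated bandits.** Pseudo-rewards are developed in [1, 2, 3]. Under a one-sided table, a sub-optimal arm is competitive exactly when there is no arc to it from $k^*$. The bound of [1] has one logarithmic term for each such arm.
2. **Structured bandits.** Graves and Lai [4] express the optimal coefficient of $\log T$ as a variational problem. Algorithms that target it appear in [5, 6, 7], and conditions for bounded regret in [6, 7, 8]. The closest is Van Parys and Golrezaei [6], who treat convex sets of marginals with non-empty interior. Exact tables violate that assumption. These results also leave the variational problem to be solved instance by instance. We read from $G$ and $m$ which sets of arms can support the exploration.
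3. **Side observations.** Dominating sets govern exploration when pulling an arm reveals the rewards of its neighbors [9]. Our one-sided result is the analogue for pseudo-rewards. With both bounds, information can travel arbitrarily far in the graph.
4. **Conditional specification and rigidity.** Under positivity, the full conditional distributions determine a joint law; see [10], which also treats specification through conditional moments. We have only pairwise conditional means and seek only marginals. Our method follows combinatorial rigidity [11, 12]: count equations on subsets, then verify independence at a degenerate configuration. The core is analogous to the determined part of a Dulmage–Mendelsohn decomposition [13]. We know of no earlier analysis of the system (1)–(2).

## 3 The Proposed SWEEP Algorithm

The algorithm takes as input a set $S_k\ni k$ for each arm $k$. These are the arms it will explore if $k$ is optimal. Section 4 explains how to choose them.

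### 3.1 Certificates

Call a function of $(R_j)_{j\in S}$ *additive* if it has the form $a_0+\sum_{j\in S}a_j(R_j)$. Its expectation depends only on marginals, so it can be estimated by pulling one arm at a time.

**Definition 2 (Certificate).** A certificate for arm $k$ is a family of additive functions $z_{k,\ell}$ of $(R_j)_{j\in S_k}$, one for each $\ell\ne k$, such that
$$\mathbb E_Q[z_{k,\ell}]\le\mu_k(Q)-\mu_\ell(Q)\qquad\text{for all }Q\in\mathcal P .$$
Its *margin* at $P$ is $\min_{\ell\neq k}\mathbb E_P[z_{k,\ell}]$.

For a one-sided table we require that every arm $\ell$ lie in $S_k$ or receive an arc from some $j\in S_k$. We take $z_{k,\ell}=R_k-R_\ell$ in the first case and $z_{k,\ell}=R_k-s_{\ell,j}(R_j)$ in the second.

For a table of width $\omega$, we choose the additive function $z$ that minimizes
$$b=\max_{Q\in\mathcal P}\big|\mathbb E_Q[z]-\mu_k(Q)+\mu_\ell(Q)\big| \tag{3}$$
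and put $z_{k,\ell}=z-b$. This is a linear program whose data are the table and $S_k$.

### 3.2 The SWEEP Algorithm

A *sweep for $k$* pulls each arm of $S_k$ once and evaluates every $z_{k,\ell}$. Let $N_k$ be the number of sweeps for $k$ so far. Let $g_k(n)$ be the minimum over $\ell$ of the average of $z_{k,\ell}$ in the first $n$ of them, with $g_k(0)=0$. Let $B>0$ bound all $|z_{k,\ell}|$.

**Step 0: Read the table.** If some arm is optimal for every $Q\in\mathcal P$, pull it forever.

Otherwise, in each round $t$ in which no sweep is pending, take the first step that applies.

**Step 1: Exploit.** If some $k$ has $N_k\ge1$ and $g_k(N_k)>B\sqrt{6\log t/N_k}$, pull it once.

**Step 2: Fall back.** If $\sum_kN_k\ge\log^2t$, play one round of a separate copy of UCB1 [14].

**Step 3: Sweep.** If some $k$ has $g_k(N_k)>0$, make one sweep for it. If none does, make one sweep for every arm.

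Step 3 adapts the threshold rule used when a value separating the best mean from the others is known [15].

## 4 Regret Analysis and Bounds

### 4.1 Dominating and Determining Sets

Let $d_k$ be the out-degree of arm $k$. For $A\subseteq\mathcal K$, let $N[A]$ consist of $A$ and the heads of all arcs starting in $A$. Let $e(A)$ be the number of unordered pairs in $A$ joined in both directions. The *surplus* of $A$ is
$$\sigma(A)=\sum_{k\in A}d_k+e(A)-(m-1)|A|-|N[A]\setminus A| . \tag{4}$$
The first two terms count the equations (1) and (2) that belong to $A$. The last two count their unknowns, which are the marginals in $A$ and the means in $N[A]\setminus A$.

Equivalently,
$$\sigma(A)=\sum_{k\in A}(d_k-m+2)+e(A)-|N[A]|. \tag{5}$$
Since $e(A)$ is supermodular and $|N[A]|$ is submodular, $\sigma$ is supermodular. Its maximizers among the supersets of a given set are therefore closed under union.

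**Definition 3 (Core).** The set $\operatorname{core}(S)$ is the largest maximizer of $\sigma(A)$ over $A\supseteq S$. We call $S$ *dominating* if $N[S]=\mathcal K$, and *determining* if $N[\operatorname{core}(S)]=\mathcal K$.

**Theorem 1 (What an Exact Table Reveals).** *Fix $G$ and $\mathcal R$. There is an open set of full-support populations, called* generic, *whose complement has Lebesgue measure zero and for which the following holds. Let $P$ be generic and $S\subseteq\mathcal K$. Let $\mathcal P_S$ be the set of populations that are consistent with the exact table of $P$ and share its marginals on $S$.*

*(a) Every $Q\in\mathcal P_S$ has the marginals of $P$ on $\operatorname{core}(S)$ and the means of $P$ on $N[\operatorname{core}(S)]$.*

*(b) If $\ell\notin N[\operatorname{core}(S)]$ and $k\ne\ell$, then $\mu_\ell-\mu_k$ is non-constant on a segment in $\mathcal P_S$ centered at $P$.*

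### 4.2 Regret Bounds

**Theorem 2 (Upper Bounds).** *SWEEP has regret $O(\log^2T)$ on every consistent population, so it is uniformly good. Let $P$ have full support and a unique optimal arm $k^*$. Suppose that either*

*(a) the table is one-sided and the sets $S_k$ are dominating, or*

*(b) $P$ is generic, $S_{k^*}$ is determining, and the table has width less than a constant $\omega_0(P)>0$.*

*Then*
$$\mathbb E[n_j(T)]=O(1)\ \text{ for }j\notin S_{k^*},\qquad \mathbb E[n_j(T)]=O(\log T)\ \text{ for }j\in S_{k^*}\setminus\{k^*\}.$$
*In case (b), if the empty set is determining, the regret is zero.*

**Theorem 3 (Lower Bounds).** *For every $G$ and $\mathcal R$ there is an open set $\mathcal U$ of generic populations in which each arm is uniquely optimal somewhere, with the following property. For every $P\in\mathcal U$ with a unique optimal arm there is $c>0$ such that, with $E_T=\{j:\mathbb E_P[n_j(T)]\ge c\log T\}$:*

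*(a) Under the one-sided table, if $m\ge3$, then $E_T$ is dominating for every uniformly good algorithm and all large $T$.*

*(b) Under the exact table, $E_T$ is determining for every uniformly good algorithm and all large $T$.*

*(c) Under the exact table, if the empty set is not determining, the minimax regret over $\mathcal P$ is $\Omega(\sqrt T)$.*

On $\mathcal U$, the effective number of arms is therefore known exactly. Without pseudo-lower bounds, and for $m\ge3$, it is the size of a smallest dominating set containing $k^*$. With them, it is the size of a smallest determining set containing $k^*$. The corresponding number in [1] is $K-d_{k^*}$.

### 4.3 Proof Sketch

**i) There are no other equations.** Near a population of full support, every solution of (1)–(2) is the family of marginals of a consistent population. Appendix B constructs that population.

**ii) The count (4) gives the rank.** The coefficients are not algebraically independent, because the same function appears in (1) and (2) and the two directions of a pair share a covariance. So standard results on matrices with independent entries do not apply. Appendix C assigns equations to arms by a maximum flow. It then finds a curve of coefficients along which each assigned equation involves, in the limit, only its own arm. Orthogonal polynomials make the limiting system triangular.

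**iii) From rank to regret.** A determined mean yields a certificate (Appendix D). An undetermined mean yields a confusing alternative when the arms are nearly tied (Appendix E).

### 4.4 Discussion on Regret Bounds

**Corollary 1.** *Let $G$ be symmetric.*

*(a) If $3d_k\ge2(m-1)$ for all $k$, the empty set is determining. If $3d_k<2(m-1)$ for all $k$, then $\operatorname{core}(\emptyset)=\emptyset$. For the complete graph, the empty set is thus determining if and only if $3K>2m$.*

*(b) If $G$ is connected and $m\le4$, every single arm is determining.*

*(c) If $m>2\max_kd_k+2$, a set is determining if and only if it is dominating.*

*Proof.* (a) From (4),
$$\sigma(\mathcal K)-\sigma(A)\ge\sum_{k\notin A}\big(\tfrac32d_k-m+1\big),\qquad \sigma(A)\le\sum_{k\in A}\big(\tfrac32d_k-m+1\big).$$
The first inequality gives the first claim, and the second gives the second.

(b) If $\ell\notin A$ has a neighbor in $A$, adding $\ell$ to $A$ increases $e(A)$ by at least $1$ and $|N[A]|$ by at most $d_\ell-1$. By (5), $\sigma$ increases by at least $4-m\ge0$. A non-empty core is therefore all of $\mathcal K$.

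(c) For $A\supsetneq S$, (5) gives $\sigma(A)-\sigma(S)\le\sum_{k\in A\setminus S}(2d_k-m+2)<0$. ∎

**The value of pseudo-lower bounds.** By part (c), they do not change the effective number of arms when the reward scale is fine compared with the degrees. On coarse scales they change it greatly. The table counts sub-optimal arms with logarithmically many pulls, for populations in $\mathcal U$.

| Symmetric pattern | Bound of [1] | Best possible, one-sided | SWEEP, both bounds |
|---|---|---|---|
| Path, $m\in\{3,4\}$ | at least $K-3$ | at least $K/3-1$ | $0$, bounded regret |
| All degrees 3, $m=5$ | $K-4$ | at least $K/4-1$ | $0$, zero regret |

**Randomly erased entries.** The experiments of [1] erase a random fraction of the table. Erase each entry of a complete exact table independently with a fixed probability $p<1$, and keep the arcs whose $m$ entries all survive. Each out-degree is binomial with parameters $K-1$ and $(1-p)^m$. For fixed $m$, all of them are at least $m-1$ with probability $1-e^{-\Omega(K)}$. Then $\mathcal K$ maximizes (4), and the regret is zero for almost every population.

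**Latent sources.** With few user types there is a different threshold, which does not improve as arms are added.

**Theorem 4 (Latent Random Source).** *Take the model of Section 2.2 with $K\ge\nu(\nu+1)/2$ and a complete exact table. For almost all parameters:*

*(a) If $2\nu>m$, all consistent populations have the same means, and SWEEP has zero regret.*

*(b) If $2\nu\le m$, no difference $\mu_\ell-\mu_k$ with $\ell\neq k$ is constant on $\mathcal P$.*

For five-star ratings, three user types suffice and two do not. The proof is in Appendix F.

## 5 Conclusion

Pseudo-lower bounds turn pseudo-rewards into linear equations on the marginals. These equations combine across the graph, and the count (4) says how far they reach. This identifies the arms that must be explored and the tables that leave nothing to learn. Three questions remain open.

**Conditioning.** The tolerance $\omega_0(P)$ and the constants in Theorem 2 depend on the conditioning of (1)–(2), which can be poor. We give no uniform bound on them, and we do not optimize the coefficient of $\log T$.

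**Partly known arcs.** Our lower bounds treat each function $s_{\ell,k}$ as wholly known or wholly unknown. A count for arbitrary sets of entries would refine Theorem 1.

**Large gaps.** The set $\mathcal U$ consists of nearly tied populations. Farther from ties, non-negativity of probabilities can rule out more arms than the equations do.

## References

1. S. Gupta, S. Chaudhari, G. Joshi, O. Yağan. Multi-armed bandits with correlated arms. arXiv:1911.03959.
2. S. Gupta, G. Joshi, O. Yağan. Correlated multi-armed bandits with a latent random source. arXiv:1808.05904.
3. S. Gupta, G. Joshi, O. Yağan. Best-arm identification in correlated multi-armed bandits. arXiv:2109.04941.
4. T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
5. R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
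6. B. Van Parys, N. Golrezaei. Optimal learning for structured bandits. arXiv:2007.07302.
7. K.-S. Jun, C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. *NeurIPS*, 2020.
8. T. Lattimore, R. Munos. Bounded regret for finite-armed structured bandits. *NeurIPS*, 2014.
9. S. Buccapatnam, A. Eryilmaz, N. B. Shroff. Stochastic bandits with side observations on networks. *SIGMETRICS*, 2014.
10. B. C. Arnold, E. Castillo, J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.
11. G. Laman. On graphs and rigidity of plane skeletal structures. *J. Engrg. Math.*, 1970.
12. W. Whiteley. The union of matroids and the rigidity of frameworks. *SIAM J. Discrete Math.*, 1988.
13. A. L. Dulmage, N. S. Mendelsohn. Coverings of bipartite graphs. *Canad. J. Math.*, 1958.
14. P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
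15. S. Bubeck, V. Perchet, P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
16. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A: Standard Results from Previous Works

**Fact 1 (Hoeffding).** The average of $n$ i.i.d. variables in $[-B,B]$ exceeds its mean by more than $a$ with probability at most $e^{-na^2/(2B^2)}$. The same bound holds for the lower tail.

**Fact 2 ([14]).** In $T$ rounds, UCB1 pulls each sub-optimal arm $O(\log T)$ times in expectation.

**Fact 3 ([16], Theorem 14.2 and Lemma 15.1).** Let $P,Q$ have marginals $p_j,q_j$. For any algorithm and any event $F$ determined by the first $T$ rounds,
$$\Pr\nolimits_P(F)+\Pr\nolimits_Q(F^c)\ge\tfrac12\exp\Big(-\sum_j\mathbb E_P[n_j(T)]\,\mathrm{KL}(p_j\|q_j)\Big).$$

**Fact 4 (Orthogonal polynomials).** Let $p$ be a positive law on $\mathcal R$ with mean $\mu$, and let $x(r)=r-\mu$. The monic orthogonal polynomials $\pi_0=1,\pi_1=x,\dots,\pi_{m-1}$ form a basis of the functions on $\mathcal R$. With $\pi_m=0$, for $1\le j\le m-1$,
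$$x\pi_j\in\beta_j\pi_{j-1}+\operatorname{span}(\pi_j,\pi_{j+1}),\qquad\beta_j>0 .$$
The product $p(r)\pi_{m-1}(r)$ is proportional to $1/\prod_{r'\ne r}(r-r')$, so $\pi_{m-1}$ has no zero on $\mathcal R$.

## Appendix B: The Equations of a Table

Write $\langle a,b\rangle=\sum_{r\in\mathcal R}a(r)b(r)$. Fix $P$ with full support. Let $v_k$ be the variance of $R_k$, and let $\pi^k_j$ be the polynomials of Fact 4 for $p_k$. Put
$$x_k(r)=r-\mu_k,\qquad f_{\ell,k}(r)=\mathbb E_P[R_\ell\mid R_k=r]-\mu_\ell .$$
For a signed measure $H$ on $\mathcal R^K$ of total mass zero, define
$$\delta_k(r)=H(R_k=r),\qquad \epsilon_k=\langle x_k,\delta_k\rangle,\qquad h_{\ell,k}(r)=\int_{\{R_k=r\}}x_\ell(R_\ell)\,dH .$$
Thus $\epsilon_k$ is the change in the mean of arm $k$ from $P$ to $P+H$. Integrating $x_\ell$ and $x_kx_\ell$ against $H$ gives
$$\langle1,h_{\ell,k}\rangle=\epsilon_\ell,\qquad\langle x_k,h_{\ell,k}\rangle=\langle x_\ell,h_{k,\ell}\rangle . \tag{6}$$

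**Lemma 1.** *Suppose we are given zero-sum vectors $\delta_k$, and functions $h_{\ell,k}$ on the arcs $k\to\ell$ of some pattern. Suppose that the first equation of (6) holds on all arcs and the second on all two-way pairs. Then these data come from some $H$, which can be chosen to depend continuously on the data and on $P$.*

*Proof.* For each missing arc $k\to\ell$, put $h_{\ell,k}=p_k(\epsilon_\ell+c\,x_k/v_k)$. Here $c=\langle x_\ell,h_{k,\ell}\rangle$ if the reverse arc is given, and $c=0$ otherwise. Now (6) holds for all pairs.

Let $c_{k\ell}$ be the common value in its second equation, and let $y_{\ell,k}=h_{\ell,k}/p_k-\epsilon_\ell$. Under $p_k$, the function $y_{\ell,k}$ has mean zero and $x_ky_{\ell,k}$ has mean $c_{k\ell}$. Let $H$ have the following density with respect to $\bar P=\bigotimes_kp_k$:
$$\sum_k\frac{\delta_k(r_k)}{p_k(r_k)}+\sum_{k<\ell}\left[\frac{y_{\ell,k}(r_k)x_\ell(r_\ell)}{v_\ell}+\frac{y_{k,\ell}(r_\ell)x_k(r_k)}{v_k}-\frac{c_{k\ell}\,x_k(r_k)x_\ell(r_\ell)}{v_kv_\ell}\right].$$
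Each bracket has mean zero in each of its two variables, so $H$ has mass zero and marginals $\delta_k$. In the integral of $x_\ell$ over $\{R_k=r\}$, the first sum contributes $p_k(r)\epsilon_\ell$. The bracket of $\{k,\ell\}$ contributes $p_k(r)y_{\ell,k}(r)$, and the other brackets contribute zero. The total is $h_{\ell,k}(r)$. ∎

A population $P+H$ is consistent with the one-sided table if and only if $h_{\ell,k}\le f_{\ell,k}\delta_k$ pointwise on every arc. It is consistent with the exact table if and only if equality holds. In that case (6) becomes
$$\langle f_{\ell,k},\delta_k\rangle=\epsilon_\ell\qquad\text{for each arc }k\to\ell, \tag{M}$$
$$\langle x_kf_{\ell,k},\delta_k\rangle=\langle x_\ell f_{k,\ell},\delta_\ell\rangle\qquad\text{for each two-way pair}. \tag{C}$$
We use two consequences of Lemma 1.

- **(B1)** Every zero-sum solution $\delta$ of (M)–(C) comes from some $H$ such that $P+\tau H$ is a population consistent with the exact table for all small $|\tau|$.
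- **(B2)** Fix positive marginals $p=(p_k)$. Let $\mathcal F(p)$ be the linear space of families $(f_{\ell,k})_{\ell\ne k}$ with
$$\langle f_{\ell,k},p_k\rangle=0,\qquad\langle x_kf_{\ell,k},p_k\rangle=\langle x_\ell f_{k,\ell},p_\ell\rangle .$$
By Lemma 1 with $\delta=0$, the affine map $P\mapsto f$ sends the signed measures with marginals $p$ onto $\mathcal F(p)$. Preimages of null sets under this map are therefore null.

## Appendix C: Proof of Theorem 1

Let $M_S$ be the system (M)–(C) in the zero-sum unknowns $(\delta_k)_{k\notin S}$, with $\delta_k=0$ for $k\in S$. Let $n_{\rm eq}$ be its number of equations.

Say that an equation *belongs to* $A\supseteq S$ if it is (M) for an arc starting in $A$, or (C) for a pair inside $A$. These equations involve only $\delta_k$ for $k\in A\setminus S$ and $\epsilon_\ell$ for $\ell\in N[A]\setminus A$. Hence, for every $f$,
$$\operatorname{rank}M_S\le\Big(n_{\rm eq}-\sum_{k\in A}d_k-e(A)\Big)+(m-1)|A\setminus S|+|N[A]\setminus A| . \tag{7}$$
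The right side equals $n_{\rm eq}-(m-1)|S|-\sigma(A)$. Call its minimum $\rho_S$. The largest minimizer is $\operatorname{core}(S)$.

**Lemma 2.** *Fix positive marginals $p$. For almost every $f\in\mathcal F(p)$, the system $M_S$ has rank $\rho_S$. Moreover, for $\ell_0\notin N[\operatorname{core}(S)]$ and $k_0\ne\ell_0$, appending the equation $\epsilon_{\ell_0}-\epsilon_{k_0}=0$ raises the rank to $\rho_S+1$.*

*Proof.* Minors are polynomials in $f$, and (7) bounds the ranks from above. So it suffices to attain each rank at one $f\in\mathcal F(p)$. This $f$ need not come from a probability distribution.

*Step 1: a flow.* Build a network with a node for each equation, an *arm node* for each arm, and a *port* for each arm. Its edges are as follows.

- The source feeds each equation with capacity $1$.
- Equation (M) for $k\to\ell$ has edges of infinite capacity to arm $k$ and to the port of $\ell$.
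- Equation (C) for $\{k,\ell\}$ has edges of infinite capacity to arms $k$ and $\ell$.
- Each port feeds its own arm with capacity $1$.
- Arm $k$ feeds the sink with capacity $m-1$ if $k\notin S$, and $0$ if $k\in S$.

Consider a finite cut whose source side contains exactly the arms in $A$. Adding $S$ to $A$ cannot increase its capacity, so assume $A\supseteq S$. A port of $A$ can be put on the source side at no cost. A port of $N[A]\setminus A$ costs $1$ there and saves at least $1$. Any other port costs $1$ and saves nothing. The best cut for $A$ therefore has the capacity on the right side of (7), and there is an integral flow of value $\rho_S$.

For the second claim, add one more equation node, joined only to the port of $\ell_0$. If $A$ does not minimize (7), its cuts already have capacity at least $\rho_S+1$. If it does, then $A\subseteq\operatorname{core}(S)$ and so $\ell_0\notin N[A]$. The cut then pays one extra unit, either for the new equation or for that port. So there is an integral flow of value $\rho_S+1$. It uses the new equation and $\rho_S$ original ones.

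*Step 2: blocks.* Fix the relevant flow. For an adjacent pair of arms, its *load* at $k$ is the number of its equations routed to arm $k$, directly or through the port. The two loads of a pair sum to at most $3$. Assign blocks to the arms as follows.

- A one-way arc routed to its tail gives the tail a *single* block.
- A one-way arc routed to a port gives that arm a *port* block. So does the added equation.
- A two-way pair with load $1$ or $2$ at $k$ gives $k$ a single or a *double* block, respectively.
- A two-way pair with load $3$ at $k$ gives $k$ a double block and a port block. Such a pair necessarily uses the port of $k$.

Double blocks have size two and the others have size one. Arms in $S$ receive no blocks. Every other arm receives at most one port block, and its blocks have total size at most $m-1$.

Place the blocks of arm $k$ on disjoint intervals of $\{1,\dots,m-1\}$, with the port block at position $1$ if there is one. Attach functions to them:

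- $\pi_1^k=x_k$ to a port block;
- $\pi_j^k$ to a single block at $j$;
- $x_k\pi_j^k$ and $\pi_j^k$ to a double block at $\{j-1,j\}$, where necessarily $j\ge2$.

Expand these functions in the basis of Fact 4. The lowest non-zero index of each is its own position, so they are linearly independent modulo constants. The corresponding functionals of the zero-sum vector $\delta_k$ are thus independent.

*Step 3: a degeneration.* We choose $f(t)\in\mathcal F(p)$ pair by pair. For each pair we select as many equations as its total load, so that after rescaling they converge to the functionals of its blocks as $t\to\infty$.

*Case 1: a two-way pair with load 3 at $k$.* Let its double block be at $\{j-1,j\}$. Put $f_{\ell,k}=t\pi_j^k$ and $f_{k,\ell}=0$. Both covariances are zero. Equation (M) for $\ell\to k$ reads $\epsilon_k=0$. After division by $t$, the other two equations converge to $\langle\pi_j^k,\delta_k\rangle=0$ and $\langle x_k\pi_j^k,\delta_k\rangle=0$.

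*Case 2: a two-way pair with both loads at most 2, or a one-way arc routed to its tail.* Let $a$ be the load at $k$. If $a\ge1$, let $j$ be the top position of its block. Put
$$f_{\ell,k}=\frac{t\,x_k}{v_k}+\begin{cases}t^{1+a}\pi_j^k&\text{if }a\ge1\text{ and }j\ge2,\\0&\text{otherwise,}\end{cases}$$
and define $f_{k,\ell}$ in the same way from the load at $\ell$. Both covariances equal $t$.

If $a\ge1$, equation (M) for $k\to\ell$ converges after rescaling to $\langle\pi_j^k,\delta_k\rangle=0$. If $a=2$, the load at $\ell$ is at most $1$, so $f_{k,\ell}=O(t^2)$. Equation (C) divided by $t^3$ then converges to $\langle x_k\pi_j^k,\delta_k\rangle=0$. The same statements hold with $k$ and $\ell$ exchanged.

*Case 3: any other pair.* Put $f_{\ell,k}=f_{k,\ell}=0$. A one-way arc routed to the port of $\ell$ then gives $\epsilon_\ell=0$.

We have obtained $\rho_S$ independent limiting functionals, so $M_S$ has rank at least $\rho_S$ for large $t$. Their span is a direct sum over the arms. In the augmented case, Step 2 shows that $\epsilon_{\ell_0}$ lies outside the summand of $\ell_0$. Hence $\epsilon_{\ell_0}-\epsilon_{k_0}$ lies outside the span, and the augmented rank is at least $\rho_S+1$ for large $t$. ∎

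**Proof of Theorem 1.** Call a full-support population *generic* if the conclusions of Lemma 2 hold for all $S,\ell_0,k_0$. These ranks are the largest possible, so the condition is open. By (B2), it holds for almost every population with any given positive marginals. By Fubini's theorem, it holds for almost every population.

For generic $P$, (7) is an equality at $A=\operatorname{core}(S)$. The equations belonging to $A$ must then have rank equal to the number of their unknowns. They force $\delta_k=0$ on $A$ and $\epsilon_\ell=0$ on $N[A]$, which proves (a).

For (b), the increase in rank gives a solution of $M_S$ with $\epsilon_\ell-\epsilon_k\ne0$. Apply (B1). ∎

## Appendix D: Regret Bounds for SWEEP

**Lemma 3.** *SWEEP has regret $O(\log^2T)$ on every consistent population. If the certificate of an arm $k^*$ has margin $\gamma>0$, the two bounds on $\mathbb E[n_j(T)]$ in Theorem 2 hold.*

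*Proof.* Step 0 incurs no regret, so suppose that it does not apply. We may draw in advance an i.i.d. sequence of sweep outcomes for each $k$, and separate samples for UCB1.

If $k$ is sub-optimal, then $\mathbb E[z_{k,\ell}]<0$ for an optimal $\ell$. By Fact 1 and a union bound over $N_k\le t$, Step 1 pulls $k$ in round $t$ with probability at most $t^{-2}$. There are at most $\log^2T+K$ sweeps. By Fact 2, Step 2 costs $O(\log T)$. This proves the first claim.

A positive margin implies that $k^*$ is uniquely optimal. Let $n_0\ge1$ be the least integer such that, for all $n\ge n_0$,
$$g_{k^*}(n)\ge\gamma/2\quad\text{and}\quad g_k(n)<0\ \text{ for all }k\ne k^*.$$
By Fact 1, $n_0$ has an exponential tail.

Step 3 sweeps for all arms only when $N_{k^*}<n_0$, hence at most $n_0$ times. It sweeps for a single $k\ne k^*$ only when $N_k<n_0$. Thus $N_k\le2n_0$ for every $k\ne k^*$.

Step 3 is reached only when Step 1 fails for $k^*$. So in round $t$,
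$$N_{k^*}\le n_0+1+24B^2\gamma^{-2}\log t .$$
Step 2 in round $t$ therefore requires
$$2Kn_0+1+24B^2\gamma^{-2}\log t\ge\log^2t,$$
and the probabilities of these events are summable over $t$.

Outside the sweeps for $k^*$, the expected number of sub-optimal pulls is thus $O(1)$. The expected number of sweeps for $k^*$ is $O(\log T)$, and they pull only arms of $S_{k^*}$. ∎

**Proof of Theorem 2.** Let $\Delta_{\min}$ be the smallest positive gap. In case (a), the pseudo-rewards are tight at $P$, so the margin of $k^*$ is $\Delta_{\min}$. Lemma 3 applies.

In case (b), let $Q=P+H\in\mathcal P$. On each arc, the conditional means under $P$ and $Q$ differ by at most $\omega$, so
$$|h_{\ell,k}-f_{\ell,k}\delta_k|\le\omega\,(p_k+\delta_k)\quad\text{pointwise}.$$
By (6), the equations (M) hold up to an error $\omega$, and the equations (C) up to $2\omega$.

Let $S$ be determining. By Appendix C, the functional $\epsilon_{k^*}-\epsilon_\ell$ vanishes on all solutions of $M_S$. It is therefore a linear combination of the functionals in (M)–(C) and the coordinates of $(\delta_j)_{j\in S}$, with coefficients that do not depend on $Q$ or $\omega$. This gives functions $a_j$ and a constant $L=L(P)>0$ such that
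$$\Big|\mu_{k^*}(Q)-\mu_\ell(Q)-\Delta_\ell-\sum_{j\in S}\langle a_j,\delta_j\rangle\Big|\le L\omega\qquad\text{for all }Q\in\mathcal P. \tag{8}$$
We take one $L$ for the finitely many choices of $S$ and $\ell$.

The quantity $\Delta_\ell+\sum_{j\in S}\langle a_j,\delta_j\rangle$ is the $Q$-expectation of a fixed additive function. Taking $S=S_{k^*}$ shows that $b\le L\omega$ in (3). The margin is then at least $\Delta_{\min}-2L\omega$, and Lemma 3 applies with $\omega_0=\Delta_{\min}/(2L)$.

If the empty set is determining, (8) with $S=\emptyset$ shows that $k^*$ is optimal throughout $\mathcal P$. Step 0 then gives zero regret. ∎

## Appendix E: Lower Bounds

**Proof of Theorem 3.**

*A tied population.* We first choose a generic $P^\circ$ with uniform marginals, so that all its means are equal. For $m=2$, any such population will do.

For $m\ge3$, write $\psi_k=\pi^k_{m-1}$. This function is orthogonal to $1$ and $x_k$ and has no zero. For small $\zeta>0$, consider the density
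$$1+\zeta\sum_{k\ne\ell}\psi_k(r_k)x_\ell(r_\ell)$$
with respect to the uniform law. It has uniform marginals and $f_{\ell,k}=\zeta v_\ell\psi_k$, so
$$f_{\ell,k}(r)\,\psi_k(r)>0\qquad\text{for all }k\ne\ell\text{ and all }r. \tag{9}$$
Almost every population with uniform marginals is generic. We can therefore choose a generic $P^\circ$ with uniform marginals that satisfies (9). Genericity and (9) both persist on a neighborhood of $P^\circ$.

*Alternatives for the exact table.* Fix $S$, an arm $\ell\notin N[\operatorname{core}(S)]$, and $k\ne\ell$. Near $P^\circ$ the rank of $M_S$ is constant, so the orthogonal projection onto its solution space is continuous in $P$. Take a solution at $P^\circ$ with $\epsilon_\ell-\epsilon_k\neq0$, project it, and normalize. This gives a continuous family of solutions with $\epsilon_\ell-\epsilon_k=1$. Lemma 1 turns it into a continuous family $H(P)$ with $h_{i,j}=f_{i,j}\delta_j$ on all arcs $j\to i$.

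*Alternatives for the one-sided table.* Let $m\ge3$, and fix $S$ and $\ell\notin N[S]$. Let $H(P)$ have density
$$\frac{x_\ell(r_\ell)}{v_\ell}+\Lambda\sum_{j\notin S}\psi_j(r_j)$$
with respect to $\bar P$. Then $\delta_j=0$ on $S$, $\epsilon_\ell=1$, all other $\epsilon_i$ vanish, and $h_{i,j}=\epsilon_ip_j$.

We check that $h_{i,j}\le f_{i,j}\delta_j$ on each arc $j\to i$. If $j\in S$, then $i\ne\ell$ and both sides are zero. If $j\notin S$, the inequality follows from (9) for a large constant $\Lambda$, uniformly near $P^\circ$.

*The set $\mathcal U$.* There are finitely many families $H(P)$, and all are bounded near $P^\circ$. Choose $\tau>0$ and an open neighborhood $\mathcal U$ of $P^\circ$ on which every $P\pm\tau H(P)$ is a population of full support. Shrink $\mathcal U$ so that any two means differ by less than $\tau$ on it. Each arm is uniquely optimal somewhere in $\mathcal U$, because the means of $P^\circ$ are tied.

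*Parts (a) and (b).* Let $P\in\mathcal U$ have unique optimal arm $k^*$. Call a set $S\ni k^*$ *bad* if it is not dominating in part (a), or not determining in part (b). For each bad $S$, the construction above gives a consistent $Q=P+\tau H(P)$. It has the marginals of $P$ on $S$, and $k^*$ is sub-optimal under it.

Let $F=\{n_{k^*}(T)<T/2\}$. For a uniformly good algorithm, Markov's inequality gives $\Pr_P(F)+\Pr_Q(F^c)=o(T^{a-1})$ for every $a>0$. By Fact 3,
$$\sum_{j\notin S}\mathbb E_P[n_j(T)]\,\mathrm{KL}(p_j\|q_j)\ge(1-o(1))\log T . \tag{10}$$
Let $D>0$ bound all these divergences, over the finitely many bad sets, and put $c=1/(2KD)$. For large $T$, the set $E_T$ contains $k^*$. If it were bad, the left side of (10) for $S=E_T$ would be at most $\frac12\log T$. So $E_T$ is not bad once $T$ is large.

*Part (c).* Take $\ell\notin N[\operatorname{core}(\emptyset)]$. If $\ell\ne k^*$, use $k=k^*$ and $Q=P+\tau H$. If $\ell=k^*$, use any other $k$ and $Q=P-\tau H$. Either way, $k^*$ is sub-optimal under the consistent population $Q$.

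Let $P_u=(1-u)P+uQ$ and
$$\chi(u)=\max_{j\ne k^*}\mu_j(P_u)-\mu_{k^*}(P_u).$$
This function is convex, with $\chi(0)<0<\chi(1)$. It therefore has a zero $u_0\in(0,1)$, and $|\chi(u)|\ge|\chi(0)|\,|u-u_0|$ on $[0,1]$.

Consider $u=u_0\pm T^{-1/2}$. The marginals are bounded away from zero along the segment, so the divergences between these two populations are $O(1/T)$. By Fact 3, either $F$ has probability $\Omega(1)$ at the smaller value of $u$, or $F^c$ has probability $\Omega(1)$ at the larger. On that event, at least $T/2$ pulls each cost at least $|\chi(0)|T^{-1/2}$. ∎

## Appendix F: The Latent Random Source

**Proof of Theorem 4.** Put $\kappa=\nu-1$. Fix a positive law for $X$ and positive marginals $p_k$. Choose $\xi(X)\in\mathbb R^\kappa$ with mean zero and identity covariance. Together with the constant $1$, its coordinates form an orthonormal basis of the functions of $X$. So we can write uniquely
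$$P(R_k=r\mid X)=p_k(r)\big(1+u_k(r)\cdot\xi(X)\big),\qquad\sum_rp_k(r)u_k(r)=0 .$$
By Fubini's theorem, it suffices to prove the claims for almost all $(u_k)$.

Let $b_k=\sum_rp_k(r)x_k(r)u_k(r)$. Then $\mathbb E[\xi\mid R_k]=u_k(R_k)$ and $\mathbb E[x_\ell(R_\ell)\mid X]=b_\ell\cdot\xi$. Conditional independence gives $f_{\ell,k}=b_\ell\cdot u_k$. For almost all parameters, the vectors $b_k$ are distinct and any $\kappa$ of them are linearly independent.

Define a linear map from zero-sum vectors to $\mathbb R^{2\kappa+1}$ by
$$\Phi_k\delta_k=(\theta_k,\eta_k,\epsilon_k),\qquad\theta_k=\sum_r\delta_k(r)u_k(r),\qquad\eta_k=\sum_r\delta_k(r)x_k(r)u_k(r).$$
The system (M)–(C) reads
$$\epsilon_\ell=b_\ell\cdot\theta_k,\qquad b_\ell\cdot\eta_k=b_k\cdot\eta_\ell\qquad(k\ne\ell). \tag{11}$$

*Part (a).* We have $K\ge\kappa+2$. For any two arms, $\theta_k-\theta_{k'}$ is thus orthogonal to $\kappa$ independent vectors $b_\ell$. All $\theta_k$ therefore equal one vector $\theta$, and $\epsilon_k=b_k\cdot\theta$ for every $k$. It remains to show that $\theta=0$.

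Define a matrix $\Gamma$ by $\Gamma b_i=\eta_i$ for $i\le\kappa$. The second equation of (11) shows that $\Gamma$ is symmetric, and then that $\eta_k=\Gamma b_k$ for all $k$. So for every $k$, the vector $(\theta,\Gamma b_k,b_k\cdot\theta)$ lies in the range of $\Phi_k$.

Let $Z_k$ be the set of pairs $(\theta,\Gamma)$, with $\Gamma$ symmetric, for which appending this vector to the $m-1$ columns of $\Phi_k$ gives a matrix of rank less than $m$. It is a linear subspace, because every $m\times m$ minor is linear in the last column. Every solution of (11) gives an element of $\bigcap_kZ_k$.

We claim that a fixed $(\theta,\Gamma)$ with $\theta\ne0$ lies outside $Z_k$ for almost every $u_k$. The minors are polynomials in $u_k$, so one example suffices.

Choose orthonormal coordinates in which $\theta=(|\theta|,0,\dots,0)$, and take $t\ne0$ with $t^2v_k\ne1$. Let the $i$-th coordinate of $u_k$ be $t\pi^k_{2i-1}$ when $2i-1\le m-1$, and zero otherwise. The hypothesis $2\nu>m$ says that $2\kappa\ge m-1$. So the coordinates of $u_k$ and $x_ku_k$ include polynomials of every degree from $1$ to $m-1$, and $\Phi_k$ is injective. Also $b_k=(tv_k,0,\dots,0)$.

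Membership in $Z_k$ would now give a vector $\delta_k$ with $t\epsilon_k=|\theta|$ and $\epsilon_k=tv_k|\theta|$. This contradicts $t^2v_k\ne1$ and proves the claim.

Choose $u_1,u_2,\dots$ in turn. As long as $Z_1\cap\dots\cap Z_j$ contains an element with $\theta\ne0$, almost every $u_{j+1}$ lowers its dimension. The ambient dimension is
$$\kappa+\kappa(\kappa+1)/2=\nu(\nu+1)/2-1<K.$$
So for almost all parameters, every solution of (11) has $\theta=0$. All consistent populations then have the same means, and Step 0 applies.

*Part (b).* Here $2\kappa+1\le m-1$. If the $i$-th coordinate of $u_k$ is $\pi^k_{2i}$, then $x_k$ and the coordinates of $u_k$ and $x_ku_k$ have the distinct degrees $1,\dots,2\kappa+1$. So $\Phi_k$ is surjective for this $u_k$, and hence for almost every $u_k$.

For any $\theta$, we can therefore solve $\Phi_k\delta_k=(\theta,0,b_k\cdot\theta)$ for every $k$. This solves (11), with $\epsilon_\ell-\epsilon_k=(b_\ell-b_k)\cdot\theta$. Take $\theta=b_\ell-b_k$ and apply (B1). ∎
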